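\documentclass{amsart}
\usepackage{amssymb,amsmath,amsthm}
\usepackage{hyperref}

\theoremstyle{plain}
\newtheorem{thm}{Theorem}[section]
\newtheorem{lem}[thm]{Lemma}
\newtheorem{cor}[thm]{Corollary}
\theoremstyle{definition}
\newtheorem{defi}{Definition}[section]
\newtheorem{rem}{Remark}
\numberwithin{equation}{section}
\allowdisplaybreaks

\DeclareMathOperator{\tr}{tr}
\DeclareMathOperator{\re}{Re}
\DeclareMathOperator{\curl}{curl}
\newcommand{\eps}{\varepsilon}

\begin{document}

\title[A Lower Bound for Stabilization of PIDEs]{A Lower Bound for Finite Dimensional Stabilization of Parabolic Integro-Differential Equations:\\ Stretched Exponential Loss near Fast Oldroyd Flows}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{abstract}
We study how fast finitely many actuators can damp a perturbation of a smooth steady flow $U$ of an Oldroyd fluid of order one, with memory kernel $e^{-\delta t}$, in dimension $d=2,3$. Around the rest state, every decay rate below $\omega_0=\delta+1$ is known to be attainable. Suppose that $U$ is tangent to the boundary and $\int|U|^d>2\omega_0\int|U|^{d-2}$. We prove that, for any $M$ actuators, there is an initial velocity for which no control keeps the solution of the linearized equation below a multiple of
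\[
\exp\big(-\omega_0t+c\,M^{-2/(d+1)}\,t^{(d-1)/(d+1)}\big).
\]
Here $c>0$ does not depend on the actuators, and the size of the control is unrestricted. The powers of $t$ and $M$ cannot be improved. Open loop controls achieve this law, with a larger constant, for rigid rotation in a disc and, if $M\ge2$, for almost every uniform flow on the three-dimensional torus. The lower bound also excludes the corresponding local estimate for the non-linear equation.
\end{abstract}

\maketitle

\section{Introduction}
Parabolic Integro-Differential Equations (PIDE) describe viscoelastic fluids and heat conduction with memory. Unlike ordinary parabolic equations, they may have a finite accumulation point in their spectrum, and this point limits what a controller can do. The aim of this paper is to measure how closely a finite dimensional controller can approach the limit when the fluid is in motion.

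We consider the Oldroyd fluid of order one in a domain $O$ of dimension $d\in\{2,3\}$, linearized around a steady flow $U$:
\begin{align}\label{PIDE}
\frac{dy}{dt}+Ay+Ly+\int_0^t\beta(t-s)Ay(s)\,ds=u(t),\qquad y(0)=y_0 .
\end{align}
Here $\beta(t)=e^{-\delta t}$ with $\delta>0$, $A$ is the Stokes operator on the space $H$ of solenoidal fields, and
\[
Ly=P\big((U\cdot\nabla)y+(y\cdot\nabla)U\big),
\]
where $P$ is the Helmholtz projection. The flow $U$ is always smooth, divergence free and tangent to the boundary. The control has the form $u(t)=\sum_{i=1}^M\Phi_iv_i(t)$ with fixed actuators $\Phi_i\in H$. We write $E$ for their span, and we put
\[
\omega_0=\delta+1,\qquad \alpha=\frac{d-1}{d+1}.
\]
Thus $\alpha=1/3$ in two dimensions and $\alpha=1/2$ in three.

Internal stabilization by finite dimensional controllers was developed for the Navier--Stokes equations by Barbu and Triggiani \cite{BT}. Dharmatti, Manna and Mukherjee \cite{DMM} took up equation \eqref{PIDE} with $U=0$. They observed that one branch of the spectrum converges to $-\omega_0$. Under rank conditions they obtained, for each $\gamma<\omega_0$, a finite dimensional control with
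\begin{align}\label{expo}
|y(t)|_H\le Ce^{-\gamma t}|y_0|_H .
\end{align}
They also proposed extending the theory to non-zero steady states.

Later work has stayed in the range $\gamma<\omega_0$. Akram and Mitra \cite{AM} treated the Burgers equation with memory, and Sistla et al.\ \cite{SAMN} the approximation of Riccati feedback. Khan, Mahajan and Rodrigues \cite{KMR} considered output feedback. Two papers are closest to ours. Akram, Bag and Mohan \cite{ABM} stabilize the Stokes part of the Oldroyd model at any rate below $\omega_0$, and pass to non-constant steady states by a fixed point argument. Sistla and Natarajan \cite{SN} study a one-dimensional equation with advection and memory. They show that a suitable single actuator reaches every rate below $\omega_0$, and that bounded feedback cannot exceed $\omega_0$. On the negative side, null controllability is known to fail for the Stokes equations with memory \cite{FMS}.

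These results identify the exponential rate. They leave open the behaviour of the constant in \eqref{expo} as $\gamma\uparrow\omega_0$, and the best decay that one control can sustain for all time. At rest, only finitely many eigenvalues lie to the right of $-\omega_0$ \cite[Theorem 2.2]{ABM}, and nothing is lost in the limit (Remark \ref{rest}). We consider flows which are fast in the sense that
\begin{align}\label{speed}
\int_O|U|^d\,dx>2\omega_0\int_O|U|^{d-2}\,dx .
\end{align}
For $d=2$ this says that the mean square speed exceeds $2\omega_0$. Our results are the following.
\begin{itemize}
\item Under \eqref{speed}, for any $M$ actuators there is an initial velocity for which no control gives
\[
|y(t)|_H=O\big(\exp(-\omega_0t+c_0M^{\alpha-1}t^{\alpha})\big).
\]
The constant $c_0>0$ depends only on $O,U,\delta$ (Theorem \ref{main}). The corresponding local estimate for the non-linear equation is also impossible (Theorem \ref{nonlinear}).
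\item Under \eqref{speed}, the best constant in the estimate of rate $\gamma$ for velocity and memory together is at least $\exp\big(cM^{-1}(\omega_0-\gamma)^{-(d-1)/2}\big)$ along a sequence $\gamma\uparrow\omega_0$ (Corollary \ref{cost}).
\item Both linear bounds are attained, up to the constant in the exponent, for fast rigid rotation in a disc and, when $M\ge2$, for almost every fast uniform flow on the three-dimensional torus. In the disc, one actuator localized in any given open set achieves the power $t^{1/3}$ (Theorems \ref{disc} and \ref{torus}).
\end{itemize}

The lower bound needs no explicit eigenfunctions. We first describe the spectrum near $-\omega_0$ by a compact non-self-adjoint operator. A trace inequality then shows that many of its eigenvalues lie to the right of the limit. From any family of decaying controlled trajectories we build a determinant, of order at most $M$ plus a fixed number, which vanishes at all these eigenvalues. Jensen's formula converts the zeros into growth.

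Several tools are classical. Applying Jensen's formula to a control determinant is the idea behind the Bode-type constraints of Freudenberg and Looze \cite{FL}. The factorization of pencils is standard \cite{Markus}, and the triangular decomposition comes from Gohberg and Krein \cite{GK1,GK2}. Our controls are built by the moment method with Blaschke products, as in \cite{FR,JP}. They are joined over successive time intervals in the manner of Lebeau and Robbiano \cite{LR}.

Section 2 fixes the setting and quotes the operator theory that we use. Section 3 contains the spectral analysis, and Section 4 the lower bound. Section 5 constructs controls when $A$ and $L$ have common eigenfunctions. Section 6 treats the non-linear equation and the two examples, and Section 7 lists what remains open.

\section{Preliminaries}
We first define the class of controlled trajectories, and then collect some facts on compact operators.

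\subsection{Function spaces and controlled trajectories}
The domain $O$ is either a smooth bounded domain in $\mathbb R^d$, with the no-slip condition for $y$, or the torus $(\mathbb R/2\pi\mathbb Z)^d$, with $y$ of zero mean. Let $H$ and $V=D(A^{1/2})$ be the usual solenoidal spaces \cite{Temam}, with $|y|_V=\|\nabla y\|_{L^2}$. The inner product of $H$ is written $(\cdot,\cdot)$. Data, actuators and controls are real, and we complexify the spaces in spectral arguments.

The eigenvalues of $A$ satisfy $\lambda_j\ge cj^{2/d}$. The operator $L$ and its formal adjoint $L^*$ are bounded from $V$ to $H$, and hence from $H$ to $V'$. If $DU$ denotes the symmetric part of $\nabla U$, then
\begin{align}\label{sym}
\tfrac12\big[(Ly,w)+(y,Lw)\big]=\int_O(DU)y\cdot\bar w\,dx,\qquad y,w\in V.
\end{align}

With $z=\beta*y$, equation \eqref{PIDE} is the case $z(0)=0$ of
\begin{align}\label{system}
y'+A(y+z)+Ly=u,\qquad z'+\delta z=y .
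\end{align}
Put $\mathcal X=H\times V$. The form associated with \eqref{system} is bounded on $V\times V$ and coercive after a shift. So for $x_0\in\mathcal X$ and $u\in L^2_{\rm loc}([0,\infty);H)$ there is a unique solution $x=(y,z)\in C([0,\infty);\mathcal X)$. For the lower bound we admit a larger class, in which the control does not appear.

\begin{defi}
Let $E\subset H$ be finite dimensional. An \emph{$E$-trajectory from $y_0\in H$} is a function $y\in L^\infty_{\rm loc}([0,\infty);H)$ such that, for each $\phi\in D(A)\cap E^\perp$,
\begin{align}\label{weak}
(y(t),\phi)+\int_0^t\big[(y+\beta*y,A\phi)+(y,L^*\phi)\big]ds=(y_0,\phi)\quad\text{for a.e. }t>0 .
\end{align}
\end{defi}
Every solution of \eqref{PIDE} with $u\in L^1_{\rm loc}([0,\infty);E)$ is an $E$-trajectory, whether $u$ is open loop or comes from a feedback.

\subsection{Some facts on compact operators}
We write $s_j(X)$ for the singular values of $X$, and $\re X=(X+X^*)/2$. For self-adjoint $X$, the $\mu_j^+(X)$ are the positive eigenvalues in non-increasing order, completed by zeros if necessary.

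\begin{lem}[Ky Fan]\label{kyfan}
For compact operators $X,Y$,
\[
s_{j+k-1}(X+Y)\le s_j(X)+s_k(Y),\qquad s_{j+k-1}(XY)\le s_j(X)s_k(Y).
\]
In particular, if $a>0$, $j^as_j(X)$ converges and $s_j(X-Y)=o(j^{-a})$, then $j^as_j(Y)$ has the same limit. If $P_N$ is an orthogonal projection of rank $N$, then $|\tr P_NX|\le\sum_{j\le N}s_j(X)$. If moreover $X=X^*$, then $\tr P_NX\le\sum_{j\le N}\mu_j^+(X)$.
\end{lem}
See \cite[Chapter II]{GK1}.

\begin{thm}\label{triangular}
{\rm(i)} Let $p_j$ be the non-zero eigenvalues of a compact operator $X$, listed by non-increasing modulus with algebraic multiplicity. There are orthonormal vectors $e_j$ such that $Xe_j-p_je_j\in\operatorname{span}\{e_i:i<j\}$, and the compression of $X$ to their orthogonal complement is quasinilpotent.

{\rm(ii)} A compact quasinilpotent operator whose real part is Hilbert--Schmidt is itself Hilbert--Schmidt.
\end{thm}
Part (i) is in \cite[Chapter I, \S4]{GK1}. Part (ii) is the Hilbert--Schmidt case of Matsaev's theorem \cite[Chapter III, \S6]{GK2}.

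\begin{thm}[Birman and Solomyak]\label{BS}
Let $X$ be a classical matrix pseudodifferential operator of order $-k<0$ on a flat $d$-dimensional torus $\mathbb T$, with principal symbol $a(x,\xi)$. Then
\[
\lim_{j\to\infty}j\,s_j(X)^{d/k}=\frac1{d(2\pi)^d}\int_{\mathbb T}\int_{|\xi|=1}\tr|a|^{d/k}\,d\xi\,dx .
\]
If $X=X^*$, the same formula holds with $\mu_j^+(X)$ and $a_+$ in place of $s_j(X)$ and $|a|$.
\end{thm}
No ellipticity is required. See \cite{BS}, and \cite[(1.6), (1.7) and Section 6]{Ponge} for a recent proof.

\medskip
\textbf{Notation}: The letters $c$ and $C$ denote positive constants which may change from line to line. We put $\ell_N=\sum_{j\le N}j^{-2/d}$. Thus $\ell_N\sim\log N$ for $d=2$, and $\ell_N\sim3N^{1/3}$ for $d=3$.

\section{Spectral analysis near the accumulation point}
In this section we reduce the slow part of the spectrum to the eigenvalues of a compact operator, and estimate their real parts. Nothing here depends on the actuators. If $s$ is the Laplace variable, we use $p=s+\omega_0$, so that the accumulation point is $p=0$.

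\subsection{Factorization of the characteristic pencil}
Let
\[
G=A^{-1},\qquad T=A^{-1}(L-\omega_0).
\]
Both operators are bounded from $H$ to $V$ and from $V$ to $D(A)$. Unless stated otherwise we regard them as operators on $V$. There $s_j(G)=O(j^{-2/d})$ and $s_j(T)=O(j^{-1/d})$.

Fix a spectral projection $\Pi$ of $A$ onto all sufficiently large eigenvalues, so that $G_0=\Pi G$ and $T_0=\Pi T$ have norm at most $1/10$. Put $n_0=\dim\ker\Pi$ and
\[
Q(p)=pI+(p-1)(pG_0+T_0).
\]
We write $X\simeq Y$ if $s_j(X-Y)=o(j^{-2/d})$. By Lemma \ref{kyfan}, this implies $\tr P_N(X-Y)=o(\ell_N)$ for orthogonal projections $P_N$ of rank $N$.

\begin{lem}\label{factor}
There is a compact operator $Z$ on $V$ with $\|Z\|\le1/4$ and $Z\simeq T-T^2$, such that
\[
Q(p)=R(p)(p-Z),\qquad R(p)=I+T_0-G_0+G_0(p+Z).
\]
The operator $R(p)$ is invertible for $|p|\le1$.
\end{lem}
\begin{proof}
The map $Z\mapsto T_0-T_0Z+G_0Z-G_0Z^2$ is a contraction of the ball $\|Z\|\le1/4$ into itself. Let $Z$ be its fixed point. The factorization follows by expanding the product, and $\|R(p)-I\|<1$ for $|p|\le1$.

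Since $Z=R(0)^{-1}T_0$, we have $s_j(Z)=O(j^{-1/d})$. The fixed point equation now gives $s_j(Z-T_0)=O(j^{-2/d})$. Hence the singular values of
\[
Z-T_0+T_0^2=-T_0(Z-T_0)+G_0Z-G_0Z^2
\]
are $O(j^{-3/d})$. Finally, $T-T_0$ has finite rank.
\end{proof}

By \eqref{sym} we have $T=S-W$, where $S^*=-S$ and $W^*=W$ are given by
\[
(Sy,v)_V=\tfrac12\big[(Ly,v)-(y,Lv)\big],\qquad (Wy,v)_V=\int_O(\omega_0-DU)y\cdot\bar v\,dx .
\]
As $-CG\le W\le CG$, we have $s_j(W)=O(j^{-2/d})$. Therefore $T^2\simeq S^2=-S^*S$, and
\begin{align}\label{ReZ}
\re Z\simeq S^*S-W,\qquad Z^*Z\simeq S^*S,\qquad s_j(Z-S)=O(j^{-2/d}).
\end{align}
The positive term $S^*S$ in $\re Z$ is quadratic in the flow. It is the source of the loss.

\subsection{Distribution of the slow eigenvalues}
For $x\in O$ and $|\xi|=1$, let $h=U(x)\cdot\xi$, and let $w$ be the compression of the matrix $\omega_0-DU(x)$ to $\xi^\perp$. Taking traces on $\xi^\perp$, define
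\[
\Psi(r)=\frac1{d(2\pi)^d}\int_O\int_{|\xi|=1}\tr\,(h^2+rw)_+^{d/2}\,d\xi\,dx,\qquad \sigma=\Psi(0).
\]

\begin{lem}\label{weyl}
For each $r\ge0$,
\[
\limsup_{j\to\infty}j^{2/d}\mu_j^+(S^*S+rW)\le\Psi(r)^{2/d}.
\]
Moreover, $j^{1/d}s_j(S)\to\sigma^{1/d}$.
\end{lem}
\begin{proof}
Place $\overline O$ in a flat torus $\mathbb T$ and extend $U$ smoothly. If $O$ is itself a torus, take $\mathbb T=O$ and all cut-off functions equal to $1$. On $\mathbb T$, let $\mathbb P$ be the Helmholtz projection and $\Lambda=(-\Delta)^{1/2}$, with negative powers of $\Lambda$ vanishing on constants. Let $\mathcal S$ be the $L^2$-skew-symmetric part of the differential operator $y\mapsto(U\cdot\nabla)y+(y\cdot\nabla)U$. We give principal symbols on $|\xi|=1$, and write $\mathbb P_\xi$ for the projection onto $\xi^\perp$.

The extension by zero $\tilde y$ of $y\in V$ is solenoidal and has zero mean. The map $\iota y=\Lambda\tilde y$ is an isometry from $V$ into $L^2(\mathbb T;\mathbb C^d)$. Take a smooth $\chi$ with $0\le\chi\le1$ and $\chi=1$ on $\overline O$, and put
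\[
\Gamma=\chi\Lambda^{-1}\mathbb P,\qquad \tilde S=\Gamma^*\mathcal S\Gamma,\qquad \tilde W=\Gamma^*(\omega_0-DU)\Gamma .
\]
Since $\Gamma\iota y=\tilde y$, we have $S=\iota^*\tilde S\iota$ and $W=\iota^*\tilde W\iota$. Consequently
\[
S^*S+rW\le\iota^*(\tilde S^*\tilde S+r\tilde W)\iota .
\]
The operator in parentheses has order $-2$ and principal symbol $\chi^4h^2\mathbb P_\xi+r\chi^2w$. Apply the min-max principle and Theorem \ref{BS}, and let $\chi$ tend to the indicator of $\overline O$. This proves the first assertion. Its case $r=0$ gives $\limsup j^{1/d}s_j(S)\le\sigma^{1/d}$.

For the opposite inequality take $\chi\in C_c^\infty(O)$ with $0\le\chi\le1$. Define a bounded map $\mathcal K:L^2(\mathbb T;\mathbb C^d)\to V$ by
\[
(\mathcal Kf)_i=\sum_k\partial_k\big(\chi(\partial_ig_k-\partial_kg_i)\big),\qquad g=\Lambda^{-3}f .
\]
The field $\mathcal Kf$ is solenoidal because it is the divergence of an antisymmetric tensor. As a pseudodifferential operator, $\mathcal K$ has order $-1$ and principal symbol $\chi\mathbb P_\xi$. With the adjoint taken for the inner product of $V$, the operator $\mathcal K^*\mathcal K-\chi\mathbb P\chi$ is compact. So for each $\eta>0$ the norm of $\mathcal K$ on some closed subspace of finite codimension is at most $1+\eta$. It follows that
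\[
s_{j+n}(\mathcal K^*S\mathcal K)\le(1+\eta)^2s_j(S)
\]
for some $n$ and all $j$. The operator $\mathcal K^*S\mathcal K$ has order $-1$ and principal symbol $i\chi^2h\mathbb P_\xi$. Apply Theorem \ref{BS}, then let $\eta\to0$ and $\chi\uparrow1$ in $O$.
\end{proof}

Let $p_1,p_2,\dots$ be the non-zero eigenvalues of $Z$, listed as in Theorem \ref{triangular}.

\begin{thm}\label{density}
Assume \eqref{speed}. Then $Z$ has infinitely many non-zero eigenvalues, and there are $\theta\in(0,1)$ and $\rho>0$ such that, for all large $N$,
\begin{align}\label{sum}
\sum_{j\le N}\big(\re p_j-\theta|p_j|^2\big)\ge\rho\,\ell_N .
\end{align}
\end{thm}
\begin{proof}
We first determine the moduli of the eigenvalues. Let $e_j$ be the vectors of Theorem \ref{triangular}(i), let $V_1$ be their closed span, and put $Z_1=\sum_jp_j(\cdot,e_j)_Ve_j$. Since $d\le3$, both $\re Z$ and $Z-S$ are Hilbert--Schmidt by \eqref{ReZ}.

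By triangularity, the entries $(Ze_j,e_i)_V$ with $i<j$, and the block of $Z$ from $V_1^\perp$ to $V_1$, agree with those of $2\re Z$. The compression of $Z$ to $V_1^\perp$ is Hilbert--Schmidt by Theorem \ref{triangular}(ii). Thus $Z-Z_1$ is Hilbert--Schmidt, and $s_j(Z_1-S)=o(j^{-1/2})$. Lemmas \ref{kyfan} and \ref{weyl} give $j^{1/d}s_j(Z_1)\to\sigma^{1/d}>0$. So the sequence $p_j$ is infinite, and
\begin{align}\label{moduli}
\sum_{j\le N}|p_j|^2=(\sigma^{2/d}+o(1))\,\ell_N .
\end{align}

Next let $P_N$ be the orthogonal projection onto the span of $e_1,\dots,e_N$. By \eqref{ReZ}, for each $r>0$,
\[
\sum_{j\le N}\re p_j=\tr P_N\re Z=\Big(1+\frac1r\Big)\tr P_NS^*S-\frac1r\tr P_N(S^*S+rW)+o(\ell_N).
\]
Also $\tr P_NS^*S=\sum_{j\le N}|Ze_j|_V^2+o(\ell_N)$, and $|Ze_j|_V\ge|p_j|$. Using \eqref{moduli} for the first trace, and Lemmas \ref{kyfan} and \ref{weyl} for the second, we obtain
\begin{align}\label{liminf}
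\liminf_{N\to\infty}\frac1{\ell_N}\sum_{j\le N}\re p_j\ge\sigma^{2/d}-\frac{\Psi(r)^{2/d}-\Psi(0)^{2/d}}r .
\end{align}

We now let $r\downarrow0$. The right derivative of $\tr(h^2+rw)_+^{d/2}$ at $r=0$ equals $\frac d2|h|^{d-2}\tr w$ almost everywhere. For $d=2$ this uses the fact that $DU=0$, and so $w=\omega_0>0$, almost everywhere on $\{U=0\}$. Since $U$ is solenoidal, $\tr w=(d-1)\omega_0+\xi\cdot(DU)\xi$. By dominated convergence, the right side of \eqref{liminf} tends to
\begin{align}\label{limit}
\frac{\sigma^{2/d-1}}{d(2\pi)^d}\int_O\int_{|\xi|=1}\Big[(d-1)\big(|h|^d-\omega_0|h|^{d-2}\big)-|h|^{d-2}\,\xi\cdot(DU)\xi\Big]d\xi\,dx .
\end{align}

For $d=2$, the spherical means of $h^2$ and $\xi\cdot(DU)\xi$ are $|U|^2/2$ and $0$. For $d=3$, the means of $|h|^3$ and $|h|$ are $|U|^3/4$ and $|U|/2$. Where $U\ne0$, the mean of $|h|\,\xi\otimes\xi$ is $\frac18(|U|I+U\otimes U/|U|)$. The mean of $|h|\,\xi\cdot(DU)\xi$ is therefore $\frac18U\cdot\nabla|U|$. Its integral vanishes, because $U$ is solenoidal and tangent to the boundary.

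In both dimensions, \eqref{limit} is thus a positive multiple of $\int_O(|U|^d-2\omega_0|U|^{d-2})\,dx$, which is positive by \eqref{speed}. In view of \eqref{moduli}, this gives \eqref{sum} for small $\theta$ and $\rho$.
\end{proof}

\section{Lower bound for internal stabilization using finite dimensional control}
In this section we turn Theorem \ref{density} into a bound for all controlled trajectories. We then deduce the growth of the constant in the exponential estimate.

\begin{thm}[Main Theorem]\label{main}
Assume \eqref{speed}. There is $c_0>0$, depending only on $O,U,\delta$, with the following property. For each $M\ge1$ and each subspace $E\subset H$ with $\dim E\le M$, there is $y_0\in H$ such that every $E$-trajectory from $y_0$ satisfies
\begin{align}\label{lower}
\operatorname*{ess\,sup}_{t>0}\ \exp\big(\omega_0t-c_0M^{\alpha-1}t^\alpha\big)\,|y(t)|_H=\infty .
\end{align}
In fact this holds for all $y_0$ outside a proper linear subspace of $H$.
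\end{thm}
\begin{proof}
Enlarging $E$ only adds trajectories, so we may take $\dim E=M$. Fix $b>0$. The data $y_0$ which admit an $E$-trajectory with
\begin{align}\label{assume}
|y(t)|_H\le C_{y_0}\,e^{-\omega_0t+bt^\alpha}\quad\text{for a.e. }t>0
\end{align}
form a linear subspace. Suppose that it is all of $H$. It suffices to show that then $b\ge2c_0M^{\alpha-1}$. Put
\[
F=\ker\Pi+GE\subset D(A),\qquad n=\dim F\le n_0+M,\qquad a=3b^{(d+1)/2}.
\]

\emph{Step 1: Laplace transforms.} For $g\in D(A)$, take a trajectory from $y_0=Ag$ which satisfies \eqref{assume}, treating real and imaginary parts separately. Set
\[
X_g(p)=\int_0^\infty e^{(\omega_0-p)t}y(t)\,dt,\qquad\re p>0 .
\]
For $x,t>0$ we have $bt^\alpha\le xt/2+2b^{(d+1)/2}x^{-(d-1)/2}$. Hence $X_g$ is holomorphic with values in $H$, and
\begin{align}\label{growth}
|X_g(p)|_H\le C\exp\big(a(\re p)^{-(d-1)/2}\big).
\end{align}

Take the Laplace transform of \eqref{weak} for $\re p>\omega_0$, with $\phi=G\psi$ and $\psi\in H$ orthogonal to $GE$. The transform of $\beta*y$ is $X_g/(p-1)$. We find
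\[
pX_g+(p-1)(pG+T)X_g-(p-1)g\in GE .
\]
By analytic continuation and the definition of $Q$,
\begin{align}\label{solve}
Q(p)X_g(p)-(p-1)g\in F,\qquad \re p>0 .
\end{align}
The operators $G_0$ and $T_0$ map $H$ boundedly into $V$, and $F$ is a finite dimensional subspace of $V$. So \eqref{solve} also shows that $X_g$ is holomorphic with values in $V$.

\emph{Step 2: the determinant.} By Lemma \ref{factor}, $Q(1/2)$ is invertible on $V$. Let $f_1,\dots,f_n$ be a basis of $F$, and let $v_i=Q(1/2)^{-1}f_i$. Then $v_i=2f_i+(\frac12G_0+T_0)v_i\in D(A)$. Since $Q$ is quadratic in $p$,
\[
Q(p)v_i=f_i+(p-\tfrac12)(g_i+pg_i')\quad\text{for some }g_i,g_i'\in D(A).
\]
Define $Y(p):F\to V$ by
\[
Y(p)f_i=(p-1)v_i-(p-\tfrac12)\big(X_{g_i}(p)+pX_{g_i'}(p)\big).
\]
By \eqref{solve}, the operator $\Theta(p)=Q(p)Y(p)$ maps $F$ into itself, and $\Theta(1/2)=-\frac12I$. Thus $\Delta(p)=\det\Theta(p)$ is holomorphic in $\re p>0$ and is not identically zero. As $Q(p)$ is also bounded on $H$, \eqref{growth} gives
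\begin{align}\label{detgrowth}
\log|\Delta(p)|\le na(\re p)^{-(d-1)/2}+O(1)
\end{align}
on bounded subsets of the half-plane.

\emph{Step 3: its zeros.} Let $q$ be an eigenvalue of $Z$ with $\re q>0$ and algebraic multiplicity $\nu$. We claim that $\Delta$ vanishes at $q$ to order at least $\nu$.

The operator $Q(q)$ is $qI$ plus a compact operator, so it is Fredholm of index zero on $V$. The closed subspace $\operatorname{Ran}Q(q)+F$ contains $D(A)$, by \eqref{solve} and $q\ne1$. Hence it equals $V$. Let $B:V\to F$ be the orthogonal projection onto $\ker Q(q)$, followed by an isomorphism onto a subspace of $F$ complementary to $\operatorname{Ran}Q(q)$. Then $Q_1(p)=Q(p)+B$ is invertible near $q$.

The holomorphic function $\Xi=Q_1Y=\Theta+BY$ maps $F$ into itself, and $\Theta=(I-BQ_1^{-1})\Xi$. Since $B$ has range in $F$, we obtain, in terms of Fredholm determinants,
\[
\Delta=\det(QQ_1^{-1})\det\Xi=\det(Q_1^{-1}Q)\det\Xi .
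\]
Let $P_q$ be the Riesz projection of $Z$ at $q$. Near $q$ the operator $p-Z+P_q$ is invertible, and Lemma \ref{factor} gives
\[
Q_1^{-1}Q=\big[I+Q_1^{-1}(RP_q-B)\big]\,\big[(p-Z+P_q)^{-1}(p-Z)\big].
\]
Both factors are holomorphic finite rank perturbations of the identity. The second has determinant $(p-q)^\nu/(p-q+1)^\nu$. This proves the claim.

\emph{Step 4: Jensen's formula.} Take $\theta$ and $\rho$ from Theorem \ref{density}. For large $N$ put
\[
r_0=\frac1{2\theta},\qquad\eps=\frac\rho4N^{-2/d}.
\]
Apply Jensen's formula to $\Delta$ in the disc $|p-r_0|\le r_0-\eps$. A possible zero at the centre is divided out first; it is none of the $p_j$, since $r_0>1/2$.

On the boundary $p=r_0-(r_0-\eps)e^{i\varphi}$, $|\varphi|\le\pi$, we have $\re p\ge\eps+c\varphi^2$. The mean of $(\re p)^{-(d-1)/2}$ over it is therefore $O(\log(1/\eps))$ for $d=2$, and $O(\eps^{-1/2})$ for $d=3$. In both cases it is at most $C_2\ell_N$, where $C_2$ depends only on $\theta$ and $\rho$. Step 3 and \eqref{detgrowth} yield
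\[
\sum_{j\le N}\log\frac{r_0-\eps}{|p_j-r_0|}\le naC_2\ell_N+O(1).
\]
Points $p_j$ outside the disc may be included here, because their terms are negative.

Using $-\log x\ge(1-x^2)/2$, we also have
\[
\log\frac{r_0-\eps}{|p_j-r_0|}\ge2\theta\big(\re p_j-\theta|p_j|^2-2\eps\big).
\]
Since $2\eps N\le\rho\ell_N/2$, inequality \eqref{sum} shows that the sum is at least $\theta\rho\,\ell_N$. Dividing by $\ell_N$ and letting $N\to\infty$, we get
\[
\theta\rho\le naC_2\le3C_2(n_0+1)M\,b^{(d+1)/2}.
\]
The numbers $\theta,\rho,C_2,n_0$ depend only on $O,U,\delta$. As $2/(d+1)=1-\alpha$, this is the required bound on $b$.
\end{proof}

\subsection{Growth of the constant in the exponential estimate}
Let $\mathcal C_E(\gamma)\in[1,\infty]$ be the infimum of the constants $C$ with the following property: for each $x_0\in\mathcal X$ there is $u\in L^2_{\rm loc}([0,\infty);E)$ for which the solution of \eqref{system} satisfies
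\[
|x(t)|_{\mathcal X}\le Ce^{-\gamma t}|x_0|_{\mathcal X},\qquad t\ge0 .
\]
We measure its growth by
\[
\mathfrak a(E)=\limsup_{\eps\downarrow0}\ \eps^{(d-1)/2}\log\mathcal C_E(\omega_0-\eps).
\]

\begin{lem}\label{concat}
Let $\mathfrak a(E)<a<\infty$. There is $C$ such that every $x_0\in\mathcal X$ admits a control in $L^2_{\rm loc}([0,\infty);E)$ with
\[
|x(t)|_{\mathcal X}\le C\exp\big(-\omega_0t+10a^{1-\alpha}t^\alpha\big)|x_0|_{\mathcal X},\qquad t\ge0 .
\]
\end{lem}
\begin{proof}
Put $t_k=2^k$ and $\eps_k=(a/t_k)^{1-\alpha}$. Then
\[
a\eps_k^{-(d-1)/2}=\eps_k(t_{k+1}-t_k)=a^{1-\alpha}t_k^\alpha .
\]
Choose $k_0$ so that $\log\mathcal C_E(\omega_0-\eps_k)<a\eps_k^{-(d-1)/2}$ for $k\ge k_0$, and use no control before $t_{k_0}$. On $[t_k,t_{k+1}]$ use a control of rate $\omega_0-\eps_k$ for the state $x(t_k)$. On this interval, $e^{\omega_0t}|x(t)|_{\mathcal X}$ grows by a factor of at most $\exp(2a^{1-\alpha}t_k^\alpha)$. It remains to note that $\sum_{i\le k}t_i^\alpha\le5t_k^\alpha$, because $\alpha\ge1/3$.
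\end{proof}

\begin{cor}\label{cost}
Assume \eqref{speed}. If $\dim E\le M$, then $\mathfrak a(E)\ge(c_0/10)^{(d+1)/2}M^{-1}$.
\end{cor}
\begin{proof}
Otherwise Lemma \ref{concat}, applied to the states $(y_0,0)$, would contradict \eqref{lower}.
\end{proof}

\section{Construction of a controller in the diagonal case}
We now build controls whose loss has the order found in Theorem \ref{main}. In this section we assume that the complexified space $H$ has an orthonormal basis $\{\phi_j\}$ with
\[
A\phi_j=\lambda_j\phi_j,\qquad L\phi_j=i\tau_j\phi_j,\qquad\tau_j\in\mathbb R .
\]
Then $|\tau_j|\le C\sqrt{\lambda_j}$. Put $n_j=\lfloor\sqrt{\lambda_j}\rfloor$. We impose two further conditions.
\begin{itemize}
\item[(D1)] For all $n\ge1$ and $\tau\in\mathbb R$, at most $Cn^{d-2}$ indices satisfy $n_j=n$ and $|\tau_j-\tau|\le1$.
\item[(D2)] The basis splits into $d-1$ families, each closed under complex conjugation, such that distinct members of one family satisfy
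\[
|\lambda_j-\lambda_k|+|\tau_j-\tau_k|\ge c(\lambda_j+\lambda_k)^{-C}.
\]
\end{itemize}

\begin{thm}\label{upper}
Under these assumptions there is $C_0$, depending only on $O,U,\delta$, such that for each $M\ge d-1$ some subspace $E$ with $\dim E\le M$ satisfies $\mathfrak a(E)<C_0/M$. Consequently, every $x_0\in\mathcal X$ admits a control with values in $E$ for which
\begin{align}\label{achieve}
|x(t)|_{\mathcal X}\le C_M\exp\big(-\omega_0t+10C_0^{1-\alpha}M^{\alpha-1}t^\alpha\big)|x_0|_{\mathcal X},\qquad t\ge0 .
\end{align}
\end{thm}
\begin{proof}
Let $M'=\lfloor M/(d-1)\rfloor$, so that $M'\ge M/3$. Divide each family into classes according to the residue of $n_j$ modulo $M'$. To each class assign one real actuator $\Phi=\sum c_j\phi_j\in H$, where the sum runs over the class and all $c_j\ne0$. Let $E$ be the span of these actuators.

Write $\eps=K^{-2}$. We shall prove that, as $K\to\infty$,
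\begin{align}\label{general}
\log\mathcal C_E(\omega_0-\eps)\le C_1\frac{K^{d-1}}{M'}+\max_{\lambda_j\le C_1K^2}\log^+\frac1{|c_j|}+O(K^{d-2}\log K),
\end{align}
where $C_1$ does not depend on $M$ or on the $c_j$. The choice $c_j=\lambda_j^{-1}$ is admissible because $d\le3$. With it, \eqref{general} gives the first assertion, and Lemma \ref{concat} gives the second.

The classes evolve independently, so we fix one of them. We may use a complex control and take its real part at the end.

\emph{Step 1: the modal equations.} Let $y_j,z_j$ be the coefficients of $e^{\omega_0t}y$ and $e^{\omega_0t}z$, and let $u=e^{-\omega_0t}v(t)\Phi$. The vector $X_j=(y_j,\sqrt{\lambda_j}z_j)^\top$ satisfies
\[
X_j'=\mathsf A_jX_j+c_jv\binom10,\qquad
\mathsf A_j=\begin{pmatrix}\omega_0-\lambda_j-i\tau_j&-\sqrt{\lambda_j}\\ \sqrt{\lambda_j}&1\end{pmatrix}.
\]
The $\ell^2$ norm of $X=(X_j)$ is the norm of the corresponding part of $e^{\omega_0t}x$. The characteristic polynomial of $\mathsf A_j$ is
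\[
\pi_j(p)=\lambda_jp+(p-1)(p-\omega_0+i\tau_j).
\]
A root $q$ differs from $0$ and $1$. With $\kappa=1-1/q$ it satisfies
\begin{align}\label{kappa}
\lambda_j/\kappa=\omega_0-q-i\tau_j .
\end{align}
If $\re\kappa$ vanished, we would have $|q|\le1$ and $\re q=\omega_0>1$. So $\re\kappa\ne0$, and \eqref{kappa} determines $\lambda_j$ and $\tau_j$ from $q$. By (D2), different matrices of the class have disjoint spectra.

Call $j$ \emph{high} if $\lambda_j\ge\lambda_*$, and \emph{low} otherwise. Here $\lambda_*$ is a large constant depending only on $O,U,\delta$. For high $j$, Rouch\'e's theorem gives exactly one root $q_j$ of $\pi_j$ in $|p|<1/2$. The other root is $q_j'=-\lambda_j+O(\sqrt{\lambda_j})$. Iterating the equation $q_j=(1-q_j)(q_j-\omega_0+i\tau_j)/\lambda_j$, we find
\begin{align}\label{roots}
q_j=\frac{i\tau_j}{\lambda_j}+\frac1{\lambda_j}\Big(\frac{\tau_j^2}{\lambda_j}-\omega_0\Big)+O(\lambda_j^{-3/2}).
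\end{align}
Introduce the coordinates
\[
\eta_j=y_j+\frac{\lambda_j}{1-q_j'}z_j,\qquad \zeta_j=\frac{1-q_j}{\sqrt{\lambda_j}}y_j+\sqrt{\lambda_j}z_j .
\]
They satisfy $(\eta_j,\zeta_j)^\top=(I+O(\lambda_j^{-1/2}))X_j$ and
\begin{align}\label{diag}
\frac{d\eta_j}{dt}=q_j'\eta_j+c_jv,\qquad\frac{d\zeta_j}{dt}=q_j\zeta_j+\tilde c_jv,\qquad\tilde c_j=\frac{(1-q_j)c_j}{\sqrt{\lambda_j}} .
\end{align}

\emph{Step 2: a Blaschke product.} Let $\mathcal J$ be the set of high indices of the class with $\re q_j>\eps$. By \eqref{roots}, such indices satisfy $\lambda_j\le CK^2$ and $\tau_j^2\ge\omega_0\lambda_j/2$. In particular $\#\mathcal J\le CK^d$. Put $\kappa_j=1-1/q_j$. From \eqref{kappa} and $\re q_j>0$ we get
\begin{align}\label{strip}
c\sqrt{\lambda_j}\le|\kappa_j|\le C\sqrt{\lambda_j},\qquad c\le\re\kappa_j<1,\qquad j\in\mathcal J .
\end{align}
For $j\in\mathcal J$ define
\[
\mathcal B_j(p)=\prod_{k\in\mathcal J\setminus\{j\}}\frac{p-q_k}{p+\bar q_k}.
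\]
By \eqref{strip}, $\re q_k\le|q_k|^2$. Also $|q_j-q_k|=|q_jq_k|\,|\kappa_j-\kappa_k|$. Hence
\begin{align}\label{product}
-2\log|\mathcal B_j(q_j)|=\sum_{k\ne j}\log\Big(1+\frac{4\re q_j\re q_k}{|q_j-q_k|^2}\Big)\le\sum_{k\ne j}\log\Big(1+\frac4{|\kappa_j-\kappa_k|^2}\Big).
\end{align}

The real part of \eqref{kappa} gives $\sqrt{\lambda_k}=|\kappa_k|\big((\omega_0-\re q_k)/\re\kappa_k\big)^{1/2}$. We combine this with \eqref{kappa}, \eqref{strip} and $|q_k-q_l|\le|\kappa_k-\kappa_l|$. For $k,l\in\mathcal J$ we obtain
\begin{align}
|\sqrt{\lambda_k}-\sqrt{\lambda_l}|&\le CK|\kappa_k-\kappa_l|,\label{lip1}\\
|\tau_k-\tau_l|&\le\Big(1+\frac{\lambda_l}{|\kappa_k\kappa_l|}\Big)|\kappa_k-\kappa_l|+\frac{|\lambda_k-\lambda_l|}{|\kappa_k|}.\label{lip2}
\end{align}
These inequalities have two consequences. First, by (D2), $|\kappa_k-\kappa_l|\ge K^{-C}$ whenever $k\ne l$. Second, if $n_k=n_l$ and $|\kappa_k-\kappa_l|\le2$, then $|\tau_k-\tau_l|\le C$. So by (D1), for each $n$ a unit square contains at most $CK^{d-2}$ of the points $\kappa_k$ with $n_k=n$.

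All the points lie in a vertical strip of width one. The indices with $n_k=n$ therefore contribute at most $CK^{d-2}\log(2+1/\varrho_n)$ to the last sum in \eqref{product}, where $\varrho_n$ is the least of their distances $|\kappa_j-\kappa_k|$, $k\ne j$.

If $|n-n_j|\le1$ we use $\varrho_n\ge K^{-C}$. Otherwise $|n-n_j|=lM'\ge2$ with $1\le l\le CK/M'$, and \eqref{lip1} gives $\varrho_n\ge clM'/K$. Since $\sum_{1\le l\le Cx}\log(2+Cx/l)\le C'x$ for all $x>0$, we conclude that
\begin{align}\label{blaschke}
-\log|\mathcal B_j(q_j)|\le CK^{d-2}\big(K/M'+\log K\big),\qquad j\in\mathcal J .
\end{align}
The constant does not depend on $M$ or on the actuators.

\emph{Step 3: the control.} There are finitely many low indices. Their blocks are controllable and have disjoint spectra, so together they are controllable by the Hautus test. We first steer them to zero on $[0,1]$, with $|X(t)|\le C|X(0)|$ on that interval. We then take $t=1$ as the new origin of time.

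Let $f(p)=\prod_{j\text{ low}}\big(\pi_j(p)/(p+1)^2\big)$. This function is bounded in $\re p\ge0$. It vanishes neither at $0$ nor at any $q_j$ with $j$ high. As $q_j\to0$, we have $|f(q_j)|\ge c$ for all high $j$. Define $v_1,v\in L^2(0,\infty)$ by their Laplace transforms:
\[
\hat v_1(p)=-\sum_{j\in\mathcal J}\frac{\zeta_j(0)}{\tilde c_jf(q_j)}\,\frac{\mathcal B_j(p)}{\mathcal B_j(q_j)}\,\frac{q_j+1}{p+1},\qquad\hat v=f\hat v_1 .
\]
If $\mathcal J$ is empty, both functions vanish. Otherwise Plancherel's theorem gives
\begin{align}\label{vnorm}
\|v\|_{L^2}+\|v_1\|_{L^2}\le CK^{d+1}\max_{j\in\mathcal J}|c_j\mathcal B_j(q_j)|^{-1}\,|X(0)| .
\end{align}

For $j\in\mathcal J$ we have $\tilde c_j\hat v(q_j)=-\zeta_j(0)$, and so
\[
|\zeta_j(t)|=\Big|\tilde c_j\int_t^\infty e^{q_j(t-s)}v(s)\,ds\Big|\le K|\tilde c_j|\,\|v\|_{L^2}.
\]
Every other coordinate in \eqref{diag} has an eigenvalue of real part at most $\eps$. Its modulus is at most $e^{\eps t}$ times the sum of its initial modulus and $CK|c_j|\,\|v\|_{L^2}$. For low $j$,
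\[
\hat X_j(p)=c_jf(p)(p-\mathsf A_j)^{-1}\binom10\hat v_1(p).
\]
The multiplier of $\hat v_1$ is rational, vanishes at infinity and has no pole other than $-1$. Hence $|X_j(t)|\le C\|v_1\|_{L^2}$.

Adding the squares of these estimates, we get
\[
|X(t)|\le Ce^{\eps t}\big(|X(0)|+K\|v\|_{L^2}+\|v_1\|_{L^2}\big).
\]
Together with \eqref{blaschke} and \eqref{vnorm}, this proves \eqref{general}.
\end{proof}

\begin{rem}\label{rest}
Theorem \ref{main} needs some lower bound on the speed. If $U=0$, then $\tau_j=0$, and \eqref{roots} shows that every high mode decays faster than $e^{-\omega_0t}$. Take the low eigenfunctions as actuators and steer their blocks to zero. By \eqref{diag}, this gives $\mathcal C_E(\omega_0)<\infty$.
\end{rem}

\section{Applications to viscoelastic fluids}
We first transfer the lower bound to the non-linear model. We then give two unforced steady flows for which the linear lower bound is attained.

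\subsection{Application to the non-linear Oldroyd fluid}
Every flow $U$ in our class is a steady state of the Oldroyd fluid of order one, with body force $(U\cdot\nabla)U-(1+1/\delta)\Delta U$ and wall velocity $U|_{\partial O}$. Suppose that the fluid is in this state for $t<0$ and is perturbed at $t=0$. The perturbation satisfies
\begin{align}\label{NL}
\frac{dy}{dt}+Ay+Ly+P\big((y\cdot\nabla)y\big)+\int_0^t\beta(t-s)Ay(s)\,ds=u(t).
\end{align}
By a weak solution with control in $E$ we mean a function $y\in L^\infty_{\rm loc}([0,\infty);H)$ which satisfies \eqref{weak} for $\phi\in D(A^2)\cap E^\perp$, with the term $-\int_O(y\cdot\nabla)\phi\cdot y\,dx$ added under the time integral. This term is defined because $D(A^2)\subset W^{1,\infty}$.

\begin{thm}\label{nonlinear}
Assume \eqref{speed}, and let $\dim E\le M$. There are no constants $r,C>0$ such that every $y_0$ with $|y_0|_H\le r$ admits a weak solution of \eqref{NL}, with control in $E$, satisfying
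\[
|y(t)|_H\le C\exp\big(-\omega_0t+c_0M^{\alpha-1}t^\alpha\big)|y_0|_H\quad\text{for a.e. }t>0 .
\]
\end{thm}
\begin{proof}
Suppose that there are, and take $y_0$ from Theorem \ref{main}. For large $k$, let $y_k$ be such a solution with datum $y_0/k$. The functions $ky_k$ are bounded in $L^\infty(0,\infty;H)$. A subsequence converges weak-$*$ to a function $y$ which obeys the displayed estimate.

In the equation for $ky_k$, the quadratic term is $O(1/k)$ on bounded time intervals. So $y$ satisfies \eqref{weak} for $\phi\in D(A^2)\cap E^\perp$. These test functions are dense in $D(A)\cap E^\perp$, since that space is closed and has finite codimension in $D(A)$. Thus $y$ is an $E$-trajectory from $y_0$, contrary to \eqref{lower}.
\end{proof}

\subsection{Application to rigid rotation in a disc}
Let $O$ be the unit disc and $U=\Omega(-x_2,x_1)$. Condition \eqref{speed} becomes $\Omega^2>4\omega_0$.

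\begin{thm}\label{disc}
Let $\Omega^2>4\omega_0$.
\begin{itemize}
\item[(i)] The conclusions of Theorem \ref{main}, Corollary \ref{cost} and Theorem \ref{upper} hold for every $M\ge1$. Thus the least achievable loss in the exponent has order $M^{-2/3}t^{1/3}$.
\item[(ii)] For each non-empty open set $O_0\subset O$ there is $g\in L^2(O_0;\mathbb R^2)$ such that, with the single actuator $P(g\chi_{O_0})$, every $x_0\in\mathcal X$ admits a control with
\[
|x(t)|_{\mathcal X}\le Ce^{-\omega_0t+Ct^{1/3}}|x_0|_{\mathcal X},\qquad t\ge0 .
\]
\end{itemize}
\end{thm}
\begin{proof}
Separation of variables gives a basis of Stokes eigenfunctions whose stream functions, in polar coordinates, are real multiples of
\[
\big(J_{|m|}(\sqrt\lambda\,r)-J_{|m|}(\sqrt\lambda)\,r^{|m|}\big)e^{im\vartheta},\qquad m\in\mathbb Z,\quad \lambda>0,\quad J_{|m|+1}(\sqrt\lambda)=0 .
\]
Since $\curl U$ is constant, $\curl Ly=\Omega\,\partial_\vartheta\curl y$. An element of $H$ is determined by its curl, so $L$ multiplies the eigenfunction above by $im\Omega$.

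For $\nu\ge1$, consecutive positive zeros of $J_\nu$ are more than $\pi$ apart, by Sturm's comparison theorem. Hence each pair $(m,n)$ corresponds to at most one eigenfunction with $\lfloor\sqrt\lambda\rfloor=n$, which gives (D1). Two distinct eigenfunctions have either $|\tau_j-\tau_k|\ge|\Omega|$ or $|\lambda_j-\lambda_k|\ge1$, which gives (D2). This proves (i).

For (ii) we use the spectral inequality of Chaves-Silva and Lebeau \cite{CL}. Applied to one normalized Stokes eigenfunction, it gives $\|\phi_j\|_{L^2(O_0)}\ge ce^{-C\sqrt{\lambda_j}}$. Order the basis by increasing $\lambda_j$. Let $w_j$ be the real or imaginary part of $\phi_j|_{O_0}$, whichever has the larger norm, normalized in $L^2(O_0)$.

Following Bang \cite{Bang}, choose signs which maximize the norm of $g=\sum_j\pm j^{-2}w_j$. A maximum exists because the set of sign sequences is compact. Changing the $j$-th sign cannot increase the norm, and this gives $|(g,w_j)_{L^2(O_0)}|\ge j^{-2}$. The coefficients of $P(g\chi_{O_0})$ therefore satisfy $|c_j|\ge cj^{-2}e^{-C\sqrt{\lambda_j}}$. Now \eqref{general} with $M'=1$ shows that $\mathfrak a(E)<\infty$, and Lemma \ref{concat} applies.
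\end{proof}

\subsection{Application to uniform flow in three dimensions}
Let $O=(\mathbb R/2\pi\mathbb Z)^3$, and let $U$ be a constant vector such that
\begin{align}\label{dioph}
|U\cdot k|\ge c|k|^{-C}\quad\text{for all }k\in\mathbb Z^3\setminus\{0\}.
\end{align}
Almost every $U\in\mathbb R^3$ satisfies such an inequality. Condition \eqref{speed} becomes $|U|^2>2\omega_0$.

\begin{thm}\label{torus}
Assume \eqref{dioph} and $|U|^2>2\omega_0$. Then the conclusions of Theorem \ref{main}, Corollary \ref{cost} and Theorem \ref{upper} hold for every $M\ge2$. Thus the least achievable loss in the exponent has order $M^{-1/2}t^{1/2}$.
\end{thm}
\begin{proof}
For $k\ne0$ choose a real orthonormal basis $e_1(k),e_2(k)$ of $k^\perp$, with $e_l(-k)=e_l(k)$. The fields $(2\pi)^{-3/2}e_l(k)e^{ik\cdot x}$, $l=1,2$, form the two families. They have $\lambda=|k|^2$ and $\tau=U\cdot k$, so (D2) follows from \eqref{dioph}.

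Consider the unit cubes centred at the lattice points counted in (D1). They lie in the intersection of a slab of bounded width with a spherical shell of radius $n$ and bounded thickness. Every plane section of the shell has area $O(n)$. So the intersection has volume $O(n)$, and (D1) follows.
\end{proof}

\section{Further Remarks}
The lower bound holds for every flow satisfying \eqref{speed}, whereas the matching upper bound is proved only in the diagonal setting of Section 5. It would be interesting to know whether finitely many well chosen actuators attain the same law for a generic fast flow. Our construction would need quantitative separation of the slow eigenvalues, and estimates for their spectral projections. Condition \eqref{speed} is an averaged sufficient condition, and we do not claim that it is necessary. The best constant in front of $M^{\alpha-1}t^\alpha$ is also open, even in the two examples.

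The controls in \eqref{achieve} are open loop, and they act on more and more modes as time passes. We have not sought a feedback form for them. Finally, as in \cite{DMM,ABM}, the memory term in our model is not transported by the flow. The frame-invariant Oldroyd-B system is not covered by our results.

\end{document}
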